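# Stability and Generalization for Extragradient and Optimistic Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient (EG) and optimistic gradient (OG) are the standard methods for smooth convex-concave minimax problems. On the training objective they reduce the duality gap at the optimal rate $1/T$, whereas gradient descent ascent attains $1/\sqrt T$. Whether this speed-up survives on unseen data was not known. In this paper, we determine the worst-case population duality gap of both full-batch methods up to a logarithmic factor. With $n$ samples, $T$ iterations and the best fixed learning rate, it is $\widetilde\Theta(T^{-1/2}+n^{-1/2})$ for constrained problems and $\widetilde\Theta(T^{-3/5}+n^{-1/2})$ for unconstrained problems. With a learning rate of the usual order $1/L$, the population gap can remain $\Omega(1/\log n)$ while the empirical gap tends to zero. The upper bounds parallel the consensus-based stability analysis of distributed minimax algorithms, with successive query points in the role of agents. The lower bounds show that the resulting consensus term is unavoidable.

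## 1 Introduction

**Table 1:** Results for EG and OG with learning rate $\eta$, for $L=D=1$.

| Setting | Measure | Upper bound | Lower bound |
|---|---|---|---|
| Constrained, EG, $\eta=1$ | Argument stability | $O(\min\{\exp(O(T))/n,\,1\})$ (Zhang et al., 2023)ᵃ | |
| Constrained | Argument stability | $O(\eta+\eta T/n)$ (Thm. 2) | $\widetilde\Omega(\eta)$ᵇ (Thm. 3) |
| Constrained | Population risk, best $\eta$ | $O(T^{-1/2}+n^{-1/2})$ (Thm. 4) | $\widetilde\Omega(T^{-1/2}+n^{-1/2})$ (Thm. 4) |
| Unconstrained | Argument stability | $O(\eta^{3/2}+\eta T/n)$ (Thm. 5) | $\widetilde\Omega(\eta^{3/2})$ᵇ (Thm. 6) |
| Unconstrained | Population risk, best $\eta$ | $O(T^{-3/5}+n^{-1/2})$ (Thm. 7) | $\widetilde\Omega(T^{-3/5}+n^{-1/2})$ (Thm. 7) |

ᵃ Their bound for inexact gradients, with gradient error $O(1/n)$. ᵇ For $T\ge C\eta^{-2}\log(2n/\eta)$. A tilde hides at most one logarithm.

Minimax objectives arise in adversarial learning, robust learning, fairness and reinforcement learning. The target is a saddle point of the population objective
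$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y):=\mathbb E_{\xi\sim\mathcal D}[f(x,y;\xi)].\tag{1}$$
The learner sees an i.i.d. sample $S=(\xi_1,\dots,\xi_n)$ and runs an optimizer on
$$F_S(x,y):=\frac1n\sum_{i=1}^n f(x,y;\xi_i).\tag{2}$$

For smooth convex-concave losses, the usual optimizers are EG (Korpelevich, 1976) and OG (Popov, 1980). Both approximate the proximal point method and share its $O(1/T)$ rate on (2). The proximal point method is also $O(T/n)$-stable (Farnia and Ozdaglar, 2021), so about $\sqrt n$ of its steps balance optimization error against stability. Gradient descent ascent needs about $n$ steps for the same balance (Lei et al., 2021).

The known bounds do not say on which side EG and OG fall. At the standard learning rate, the available stability bound for EG grows exponentially in $T$ (Zhang et al., 2023). We know of no lower bound showing that such growth occurs, or that it harms the population risk. This leaves the following question:

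> ***Do extragradient and optimistic gradient keep their speed-up on unseen data?***

Our answer has a parallel in distributed learning. Zhu et al. (2024) analyze distributed stochastic gradient descent ascent by following a virtual average of the agents. Gradients are evaluated away from this average, and the discrepancy is charged to a *consensus term*. That term is estimated along one run at a time and does not decrease with $n$. EG and OG have the same structure on a single machine, because their query points differ from the point where a proximal step would evaluate the gradient. We find the order of the corresponding consensus term and show that it determines the population risk.

**Contribution.**

- *Tight population rates.* With constraints, the speed-up of EG and OG disappears at test time, up to a logarithm. Without constraints, the rate is $T^{-3/5}$. The statistical rate $n^{-1/2}$ therefore takes $\widetilde\Theta(n)$ and $\widetilde\Theta(n^{5/6})$ iterations, respectively.
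- *Stability bounds without exponential factors.* The consensus term is $O(\eta)$ in general and $O(\eta^{3/2})$ without constraints. The second bound rests on an inequality that compares the average of a monotone operator with its value at the virtual average.
- *Exponential instability and overfitting.* We construct smooth convex-concave problems on which both methods amplify a polynomially small trace of the sample exponentially fast, and then overfit on every training set.

## 2 Related Work

**Extragradient-type methods.** Nemirovski (2004) proves the $O(1/T)$ rate of EG, and Ouyang and Xu (2021) show that this rate is optimal. Hsieh et al. (2019) and Mokhtari et al. (2020) prove it for OG. Cai et al. (2022) obtain tight last-iterate rates under constraints. Gorbunov et al. (2022) show that the EG update operator need not be cocoercive. That is a statement about one step, and it does not show that expansion can persist along a trajectory. Juditsky et al. (2011) obtain optimal population rates when every step uses fresh samples. We study the methods applied to (2), where the samples are reused.

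**Generalization for minimax optimization.** Stability analysis goes back to Bousquet and Elisseeff (2002) and Hardt et al. (2016). Zhang et al. (2021) apply it to the empirical saddle point. Farnia and Ozdaglar (2021), Lei et al. (2021) and Ozdaglar et al. (2022) treat descent-ascent and proximal methods. Zhao et al. (2024) treat strongly monotone problems, and Zeng et al. (2026) treat biased gradients. Zhu et al. (2024) cover local and decentralized descent ascent. Our analysis resembles theirs, but uses none of their theorems.

The two closest works give upper bounds for EG. Boob and Guzmán (2021) show that its step is approximately nonexpansive, and obtain the optimal weak gap for a noisy multi-pass version using $n^2$ stochastic evaluations. Zhang et al. (2023) prove the bound in Table 1 and design regularized and proximal methods that avoid it. Bassily et al. (2023) reach a nearly optimal strong gap by recursive regularization. Our lower bounds show that some modification of full-batch EG is necessary.

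**Lower bounds in convex learning.** Attia and Koren (2021) prove that Nesterov's method is exponentially unstable, by varying the curvature along its trajectory. We vary the direction of a rotation instead, and must do so within a bounded region. Overfitting through coordinates that the sample never penalizes is due to Shalev-Shwartz et al. (2010). Amir et al. (2021) use it against gradient descent on nonsmooth losses. Encoding the training set in the iterate appears in Schliserman et al. (2024) and Livni (2024). Our construction uses both devices.

## 3 Problem Formulation

### 3.1 Extragradient Framework

Let $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. For $z=(x,y)$, put $g(z;\xi)=(\nabla_xf(z;\xi),-\nabla_yf(z;\xi))$. Write $g_S$ and $g_{\mathcal D}$ for its empirical and population means.

> **Algorithm 1** $\mathcal A(T,\eta)$
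>
> **Initialize:** $z_0=(x_0,y_0)\in\mathcal Z$ and $w_{-1}=z_0$.
>
> **For** $t=0,\dots,T-1$:
> 1. $v_t=z_t$ for EG, or $v_t=w_{t-1}$ for OG;
> 2. $w_t=\Pi(z_t-\eta g_S(v_t))$;
> 3. $z_{t+1}=\Pi(z_t-\eta g_S(w_t))$.
>
> **Output:** $\mathcal A(S)=\frac1T\sum_{t<T}w_t$.

We call $v_t$ and $w_t$ the *queries*.

*Remark 1.* If the sample is spread over workers attached to a server, each evaluation of $g_S$ takes one communication round. Our iteration counts are then also round counts.

### 3.2 Generalization Gap

Fix $D>0$. Let $\mathcal X_D=\{x\in\mathcal X:\|x-x_0\|\le D\}$, and define $\mathcal Y_D$ likewise.

**Definition 1 (Primal-dual risk).** The population gap of $(x,y)$ is
$$\Delta(x,y)=\max_{y'\in\mathcal Y_D}F(x,y')-\min_{x'\in\mathcal X_D}F(x',y).$$
The empirical gap $\Delta_S$ uses $F_S$ in place of $F$. The strong primal-dual population risk is $\mathbb E\,\Delta(\mathcal A(S))$, and the generalization gap is $\mathbb E[\Delta(\mathcal A(S))-\Delta_S(\mathcal A(S))]$.

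When $\mathcal Z$ has diameter at most $D$, $\Delta$ is the ordinary duality gap.

### 3.3 Algorithmic Stability

**Definition 2 (Argument stability).** Two datasets are neighboring if they differ in one example. Algorithm 1 is $\epsilon$-argument stable if $\|w_t(S)-w_t(S')\|\le\epsilon$ for all neighboring $S,S'$ and all $t<T$.

This implies $\|\mathcal A(S)-\mathcal A(S')\|\le\epsilon$. Our lower bounds hold for this smaller distance.

### 3.4 Assumptions and Notations

**Assumption 1 (Convexity-concavity).** Each $f(\cdot;\xi)$ is differentiable, and on $\mathcal Z$ it is convex in $x$ and concave in $y$.

**Assumption 2 (Smoothness).** Each $g(\cdot;\xi)$ is $L$-Lipschitz on $\mathcal Z$.

**Assumption 3 (Scale).** For every $\xi$, $\|g(z_0;\xi)\|\le LD$. The objective $F$ and every $F_S$ have a saddle point within distance $D$ of $z_0$.

An *instance* is a problem, in any finite dimension, that satisfies Assumptions 1–3. Let $\mathcal R_{\rm con}(\eta,T,n)$ be the supremum of $\mathbb E\,\Delta(\mathcal A(S))/(LD^2)$ over all instances. Let $\mathcal R_{\rm unc}(\eta,T,n)$ be the supremum over instances with $\mathcal Z=\mathbb R^d$. We write
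$$\kappa=\eta L,\qquad \Lambda=\log(2n/\kappa).$$
The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants. Every statement holds for both EG and OG.

## 4 Theoretical Results

Section 4.1 reduces the population risk to stability. Sections 4.2 and 4.3 each give a stability bound, a matching overfitting example, and the resulting population risk.

The basic quantity is the discrepancy $w_t-z_{t+1}$ between the query and the updated point. If it vanished, Algorithm 1 would be the proximal point method, which is nonexpansive. Like the disagreement between agents in distributed training, it can be bounded without comparing two runs.

### 4.1 Connection

**Theorem 1 (Connection).** *Let $\kappa\le1/4$. Then $\Delta_S(\mathcal A(S))\le D^2/(\eta T)$ for every $S$. If Algorithm 1 is $\epsilon$-argument stable, then*
$$\mathbb E\,\Delta(\mathcal A(S))\le\frac{D^2}{\eta T}+20LD\Big(\epsilon+\frac D{\sqrt n}\Big).$$

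*Remark 2.* The proof, in Appendix B, applies the gradient generalization argument of Lei (2023) at each $w_t$. This is why the bound is linear in $\epsilon$ without strong concavity.

### 4.2 Constrained Case

**Theorem 2 (Argument stability).** *For $\kappa\le1/4$, Algorithm 1 is $\epsilon$-argument stable with*
$$\epsilon=6\kappa D+\frac{24\kappa TD}{n}.$$

The first summand is the consensus term. The next theorem shows that more data can reduce it by at most a logarithmic factor.

**Theorem 3 (Instability and overfitting).** *For every $n\ge1$ and $0<\kappa\le1$, there is an instance on a compact domain of diameter at most $D$ with the following property. For all $T\ge C\Lambda/\kappa^2$, every dataset $S$, and every neighbor $S'\ne S$,*
$$\|\mathcal A(S)-\mathcal A(S')\|\ge\frac{c\kappa D}{\Lambda},\qquad \Delta(\mathcal A(S))\ge\frac{c\kappa LD^2}{\Lambda}.$$

*Remark 3.* Take $\eta=1/(4L)$ and $T=\lceil\sqrt n\rceil$, with $n$ large. The empirical gap is at most $4LD^2/\sqrt n$, while the population gap is at least $cLD^2/\log n$. The proof gives the same lower bound for the last iterate $z_T$. It also gives it for the excess primal risk $R(x)-\min_{\mathcal X}R$, where $R(x)=\max_{y\in\mathcal Y_D}F(x,y)$.

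**Theorem 4 (Population risk).** *We have*
$$c\Big(\min\Big\{1,\frac1{\kappa T}\Big\}+\frac\kappa\Lambda+\frac1{\sqrt n}\Big)\le\mathcal R_{\rm con}(\eta,T,n)\le C\Big(\frac1{\kappa T}+\kappa+\frac{\kappa T}n+\frac1{\sqrt n}\Big).$$
*The lower bound holds for $\kappa\le1$, even on compact domains, and the upper bound holds for $\kappa\le1/4$. Consequently,*
$$c\Big(\frac1{\sqrt{T\log(2nT)}}+\frac1{\sqrt n}\Big)\le\inf_{0<\eta\le1/L}\mathcal R_{\rm con}(\eta,T,n)\le C\Big(\frac1{\sqrt T}+\frac1{\sqrt n}\Big).$$

*Remark 4.* There is a trade-off between the optimization error $1/(\kappa T)$ and the consensus term $\kappa$. For $T\le n$, balancing them gives $\eta\approx1/(L\sqrt T)$, the learning rate of plain gradient descent ascent.

### 4.3 Unconstrained Case

**Theorem 5 (Argument stability).** *If $\mathcal Z=\mathbb R^d$ and $\kappa\le1/4$, then Algorithm 1 is $\epsilon$-argument stable with*
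$$\epsilon=C\kappa^{3/2}D+\frac{32\kappa TD}n.$$

*Remark 5.* Apart from the effect of the changed example, two runs separate only if the operator values oscillate from one step to the next. Lemma 2 shows that a globally monotone operator can oscillate along a nearly straight path only if $\langle g_S(w)-g_S(w'),w-w'\rangle$ is large along that path. The sum of these inner products is bounded along each run. The lemma tests monotonicity at points off the path, which a thin constraint set need not contain.

**Theorem 6 (Instability and overfitting).** *For every $n\ge1$ and $0<\kappa\le1$, there is an instance with $\mathcal Z=\mathbb R^d$ such that, for all $T\ge C\Lambda/\kappa^2$, every $S$, and every neighbor $S'\neq S$,*
$$\|\mathcal A(S)-\mathcal A(S')\|\ge\frac{c\kappa^{3/2}D}{\Lambda},\qquad \Delta(\mathcal A(S))\ge\frac{c\kappa^{3/2}LD^2}{\Lambda}.$$

**Theorem 7 (Population risk).** *For the same ranges of $\kappa$ as in Theorem 4,*
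$$c\Big(\min\Big\{1,\frac1{\kappa T}\Big\}+\frac{\kappa^{3/2}}\Lambda+\frac1{\sqrt n}\Big)\le\mathcal R_{\rm unc}(\eta,T,n)\le C\Big(\frac1{\kappa T}+\kappa^{3/2}+\frac{\kappa T}n+\frac1{\sqrt n}\Big).$$
*Consequently,*
$$c\Big(\frac1{T^{3/5}\log^{2/5}(2nT)}+\frac1{\sqrt n}\Big)\le\inf_{0<\eta\le1/L}\mathcal R_{\rm unc}(\eta,T,n)\le C\Big(\frac1{T^{3/5}}+\frac1{\sqrt n}\Big).$$

*Remark 6.* In Theorems 4 and 7, the bounds for a given learning rate match up to the factor $\Lambda$ whenever $\kappa\le1/4$ and $1\le\kappa T\le\sqrt n$.

## 5 Conclusion

We determined the worst-case population risk of optimally tuned full-batch EG and OG, up to a logarithm, by treating the disagreement between their query points as a consensus term.

**Large or small learning rate?** A learning rate of order $1/L$ is optimal for training but can leave a population gap of order $1/\log n$. The choices $\eta L\asymp\min\{T^{-1/2},\sqrt n/T\}$ with constraints and $\eta L\asymp\min\{T^{-2/5},\sqrt n/T\}$ without them are optimal for the population risk, up to a logarithm.

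**What remains open?** Our overfitting examples have dimension exponential in $n$, and we do not know whether polynomial dimension suffices for the same rates. We have not treated varying learning rates or multi-pass minibatch versions.

---

# Appendix

Appendix A contains the notation and the lemmas about a single run. Appendix B proves Theorem 1. Appendices C and D prove Theorems 2 and 5. Appendix E proves Theorems 3 and 6, and Appendix F proves Theorems 4 and 7.

## A Preliminary

### A.1 Notation

In Appendices A–D we assume $\kappa\le1/4$. For a run on $S$, put
$$a_t=\eta g_S(v_t),\quad b_t=\eta g_S(w_t),\quad \ell_t=w_t-z_{t+1},\quad d_t=\|b_t-a_t\|,\quad s_t=\|w_t-z_t\|.$$
We set $b_{-1}=a_0$, $\ell_{-1}=0$ and $d_{-1}=0$. Primes refer to the run on a neighboring dataset $S'$, and $\delta$ denotes a difference between the runs, as in $\delta z_t=z_t-z_t'$. Assumption 1 makes $g_S$ monotone on $\mathcal Z$.

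### A.2 Important Lemmas

The first lemma is the standard convergence argument for these methods.

**Lemma 1.** *For all $t$ and $T$:*

1. $\|\ell_t\|\le d_t\le\kappa(s_t+d_{t-1})$;
2. $\sum_{t<T}\langle b_t,w_t-z\rangle\le\frac12\|z_0-z\|^2$ *for every $z\in\mathcal Z$;*
3. $\sum_{t}d_t^2\le2\kappa^2D^2$;
4. *$z_t$ and $w_t$ lie within $3D$ of $z_0$, and so $\|g(\cdot;\xi)\|\le4LD$ at these points.*

*Proof.* Since $\Pi$ is nonexpansive, $\|\ell_t\|\le d_t$. Also $d_t\le\kappa\|w_t-v_t\|$, and $v_t-z_t$ is either $0$ or $\ell_{t-1}$. This proves item 1. The triangle inequality in $\ell_2$ then gives
$$\sum_{t<T}d_t^2\le\Big(\frac\kappa{1-\kappa}\Big)^2\sum_{t<T}s_t^2\le\frac{16\kappa^2}9\sum_{t<T}s_t^2\le\frac19\sum_{t<T}s_t^2.\tag{3}$$

The optimality conditions of the two projections give
$$2\langle b_t,z_{t+1}-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2-\|z_{t+1}-z_t\|^2,$$
$$2\langle a_t,\ell_t\rangle\le\|z_{t+1}-z_t\|^2-\|\ell_t\|^2-s_t^2.$$
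Add these to $2\langle b_t-a_t,\ell_t\rangle\le d_t^2+\|\ell_t\|^2$, sum over $t$, and use (3):
$$2\sum_{t<T}\langle b_t,w_t-z\rangle+\|z_T-z\|^2+\frac89\sum_{t<T}s_t^2\le\|z_0-z\|^2.$$
This proves item 2.

Now let $z$ be a saddle point of $F_S$ within $D$ of $z_0$. Every inner product on the left is then nonnegative. Hence $\sum s_t^2\le9D^2/8$, and (3) gives item 3. Finally, $\|z_t-z_0\|\le2D$ and $\|\ell_t\|\le\sqrt2\kappa D\le D$, which gives item 4. ∎

A consensus error is usually bounded by the Lipschitz constant times the spread of the points. The next lemma gives a bound that vanishes for a pure rotation, however large the spread. Its proof is a quantitative form of a classical averaging argument for monotone sets (Debrunner and Flor, 1964).

**Lemma 2 (Consensus inequality).** *Let $H:\mathbb R^d\to\mathbb R^d$ be monotone and $\kappa$-Lipschitz. For points $z^1,\dots,z^m$, put $\bar z=\frac1m\sum_iz^i$ and $\bar H=\frac1m\sum_iH(z^i)$. Then*
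$$\|\bar H-H(\bar z)\|^2\le4\kappa Q,\qquad Q:=\frac1m\sum_{i=1}^m\langle H(z^i)-\bar H,z^i-\bar z\rangle.$$

*Proof.* For every $u\in\mathbb R^d$, monotonicity gives
$$0\le\frac1m\sum_i\langle H(z^i)-H(\bar z+u),z^i-\bar z-u\rangle=Q-\langle\bar H-H(\bar z+u),u\rangle.$$
The right side is at most $Q-\langle\bar H-H(\bar z),u\rangle+\kappa\|u\|^2$. Take $u=(\bar H-H(\bar z))/(2\kappa)$. ∎

**Lemma 3 (Second differences).** *Let $\mathcal Z=\mathbb R^d$. For $t\ge0$, put $E_t=b_t-b_{t-1}$ and $R_t=a_t-b_{t-1}$. Then*
$$\|b_t\|\le4\kappa D,\qquad d_t\le6\kappa^2D,\qquad\|E_t\|=O(\kappa^2D),$$
$$\sum_{t\ge0}\|R_t\|^2=O(\kappa^4D^2),\qquad\sum_{t\ge1}\|E_t-E_{t-1}\|^2=O(\kappa^3D^2).$$

*Proof.* Lemma 1 gives $\|a_t\|,\|b_t\|\le4\kappa D$. Since $s_t=\|a_t\|$, item 1 and induction give $d_t\le6\kappa^2D$. Next, $\|R_t\|\le\kappa\|v_t-w_{t-1}\|\le\kappa d_{t-1}$ and $\|E_t\|\le d_t+\kappa d_{t-1}$. Together with item 3, these prove everything except the last bound. They also give
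$$\sum_t\|E_t\|^2+\sum_t\|\ell_t\|^2=O(\kappa^2D^2).\tag{4}$$

For $t\ge1$, apply Lemma 2 to $H=\eta g_S$ and the two points $w_t,w_{t-2}$. Then compare their average with $w_{t-1}$ using the Lipschitz property. With $Q_t=\langle b_t-b_{t-2},w_t-w_{t-2}\rangle\ge0$, this gives
$$\|E_t-E_{t-1}\|\le2\sqrt{\kappa Q_t}+\kappa\|w_t-2w_{t-1}+w_{t-2}\|.\tag{5}$$

Without projections, $w_t-w_{t-1}=-b_t+\ell_t-\ell_{t-1}$. Therefore
$$w_t-2w_{t-1}+w_{t-2}=-E_t+\ell_t-2\ell_{t-1}+\ell_{t-2},$$
and the squared norms of these vectors sum to $O(\kappa^2D^2)$ by (4). The same identity gives
$$Q_t=\|b_{t-2}\|^2-\|b_t\|^2+\langle E_t+E_{t-1},\,\ell_t-\ell_{t-2}-E_{t-1}\rangle.$$
The first two terms telescope, and (4) bounds the sum of the rest. Thus $\sum_tQ_t=O(\kappa^2D^2)$. Squaring and summing (5) finishes the proof. ∎

## B Proof of the Connection

*Proof of Theorem 1.* Write $\mathcal A(S)=(\bar x,\bar y)$. For $z=(x,y)\in\mathcal X_D\times\mathcal Y_D$, convexity-concavity gives
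$$F(\bar x,y)-F(x,\bar y)\le\frac1T\sum_{t<T}\langle g_{\mathcal D}(w_t),w_t-z\rangle.$$
The same holds with $F_S$ and $g_S$. Here $\|z-z_0\|^2\le2D^2$ and $\|w_t-z\|\le5D$. Lemma 1 therefore gives the bound on $\Delta_S$, and also
$$\Delta(\mathcal A(S))\le\frac{D^2}{\eta T}+\frac{5D}T\sum_{t<T}\|g_S(w_t)-g_{\mathcal D}(w_t)\|.\tag{6}$$

We bound each norm following Bousquet et al. (2020) and Lei (2023). Fix $t$. The map $\tilde g(z;\xi)=g(z;\xi)-g_{\mathcal D}(z)$ is $2L$-Lipschitz. Let $S^{(i)}$ be $S$ with $\xi_i$ replaced by an independent copy $\xi_i'$, and put
$$\varphi_i=\mathbb E_{\xi_i'}\,\tilde g(w_t(S^{(i)});\xi_i).$$
Let $\mathbb E_i$ denote expectation over $\xi_i$. Then $\mathbb E_i\varphi_i=0$ and $\mathbb E\|\varphi_i\|^2\le16L^2D^2$. Stability gives
$$\|\varphi_i-\tilde g(w_t(S);\xi_i)\|\le2L\epsilon,\qquad\|\varphi_i-\mathbb E_j\varphi_i\|\le2L\epsilon\quad(j\ne i).$$

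For $i\ne j$, the identities $\mathbb E_j\varphi_j=0$ and $\mathbb E_i(\varphi_i-\mathbb E_j\varphi_i)=0$ imply
$$\mathbb E\langle\varphi_i,\varphi_j\rangle=\mathbb E\langle\varphi_i-\mathbb E_j\varphi_i,\ \varphi_j-\mathbb E_i\varphi_j\rangle\le4L^2\epsilon^2.$$
Hence $\mathbb E\|\frac1n\sum_i\varphi_i\|\le4LD/\sqrt n+2L\epsilon$, and so
$$\mathbb E\|g_S(w_t)-g_{\mathcal D}(w_t)\|\le4L\epsilon+4LD/\sqrt n.$$
Substitute this into (6). ∎

## C Proof of Stability in the Constrained Case

*Proof of Theorem 2.* Put $\sigma=8\kappa D/n$. By Lemma 1, $\eta\|g_S(w_t')-g_{S'}(w_t')\|\le\sigma$. Monotonicity of $g_S$ then gives $\langle\delta b_t,\delta w_t\rangle\ge-\sigma\|\delta w_t\|$.

Let $N_t=z_t-b_t-z_{t+1}$ and $\tilde N_t=z_t-a_t-w_t$. These lie in the normal cones of $\mathcal Z$ at $z_{t+1}$ and $w_t$, respectively. Expanding the squares,
$$\|\delta z_{t+1}\|^2-\|\delta z_t\|^2=\|\delta\ell_t\|^2-\|\delta z_t-\delta w_t\|^2-2\langle\delta b_t+\delta N_t,\delta w_t\rangle.\tag{7}$$

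The normal cone conditions give $\langle N_t,w_t'-z_{t+1}\rangle\le0$ and $\langle\tilde N_t,\ell_t\rangle\ge0$. Hence
$$\langle N_t,w_t'-w_t\rangle\le-\langle N_t,\ell_t\rangle\le\langle\tilde N_t-N_t,\ell_t\rangle=\langle b_t-a_t-\ell_t,\ell_t\rangle\le d_t^2-\|\ell_t\|^2.$$
The same holds with the two runs exchanged. Since $\|\delta\ell_t\|^2\le2\|\ell_t\|^2+2\|\ell_t'\|^2$, we obtain
$$\|\delta\ell_t\|^2-2\langle\delta N_t,\delta w_t\rangle\le2d_t^2+2d_t'^2.$$
Also $2\sigma\|\delta w_t\|-\|\delta z_t-\delta w_t\|^2\le2\sigma\|\delta z_t\|+\sigma^2$. Thus (7) yields
$$\|\delta z_{t+1}\|^2\le\|\delta z_t\|^2+2\sigma\|\delta z_t\|+\sigma^2+2d_t^2+2d_t'^2.$$

Let $M=\max_{t\le T}\|\delta z_t\|$. Summing and using Lemma 1 gives $M^2\le2\sigma TM+T\sigma^2+8\kappa^2D^2$, so $M\le3\sigma T+3\kappa D$. Finally,
$$\|\delta w_t\|\le M+d_t+d_t'\le3\sigma T+6\kappa D.\qquad∎$$

## D Proof of Stability in the Unconstrained Case

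*Proof of Theorem 5.* Now $N_t=0$. Moreover, $\delta\ell_t=\delta E_t-\delta R_t$ and $\delta z_t-\delta w_t=\delta b_{t-1}+\delta R_t$. Put $W=\max_{t<T}\|\delta w_t\|$. Using $\|u+u'\|^2\ge\frac12\|u\|^2-\|u'\|^2$ in (7), we get
$$\|\delta z_{t+1}\|^2-\|\delta z_t\|^2\le2\sigma W+2\|\delta E_t\|^2-\tfrac12\|\delta b_{t-1}\|^2+3\|\delta R_t\|^2.\tag{8}$$

For $1\le J\le T$, summation by parts gives
$$\sum_{t=0}^{J-1}\|\delta E_t\|^2=\langle\delta E_{J-1},\delta b_{J-1}\rangle-\langle\delta E_0,\delta b_{-1}\rangle-\sum_{t=1}^{J-1}\langle\delta E_t-\delta E_{t-1},\delta b_{t-1}\rangle.$$
By Lemma 3, the two boundary terms are $O(\kappa^3D^2)$. Young's inequality now gives
$$2\sum_{t<J}\|\delta E_t\|^2-\frac12\sum_{t<J}\|\delta b_{t-1}\|^2\le O(\kappa^3D^2)+2\sum_{t\ge1}\|\delta E_t-\delta E_{t-1}\|^2=O(\kappa^3D^2).$$
The last step applies Lemma 3 to each run separately.

Summing (8) therefore gives $\|\delta z_J\|^2\le2\sigma TW+O(\kappa^3D^2)$. Since $\|\delta w_t\|\le\|\delta z_{t+1}\|+12\kappa^2D$, we have $W^2\le4\sigma TW+O(\kappa^3D^2)$. Hence $W\le4\sigma T+O(\kappa^{3/2}D)$. ∎

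## E Proof of Instability and Overfitting

We build a loss $h$ on which Algorithm 1 runs with learning rate $1$, and rescale it in Section E.4. Take $\gamma=1$ for Theorem 3 and $\gamma=3/2$ for Theorem 6.

The mechanism is as follows. On a fixed rotation, the second gradient evaluation corrects the outward drift of the first. If the rotation reverses between the two evaluations, the correction has the wrong sign and the iterate spirals outward. A slowly turning *clock* triggers this reversal at every step in an *amplifier*. A *record* of the sample seeds the amplifier in a coordinate that the sample does not penalize. A *ratchet* then stores the amplified value.

### E.1 Construction

**Parameters.** Let $0<\lambda\le\lambda_0$. We first choose a large absolute constant $K$ and a small absolute constant $c_0\le1$. The absolute constant $\lambda_0$ is chosen last, small enough for all the estimates below. Set
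$$B=\frac n\lambda,\qquad T_0=\Big\lceil\frac{50\log B}{\lambda^2}\Big\rceil,\qquad k=\big\lceil\pi\sqrt{60T_0}\big\rceil,\qquad\omega=\frac\pi k,$$
$$\rho=c_0\omega^2\lambda^{\gamma-2},\qquad\beta=\frac{\lambda^2}4,\qquad\nu=B^{-2},\qquad\alpha=\rho B^{-10}.$$
Then
$$\omega^2T_0\le\frac1{60},\qquad\omega^2\asymp\frac{\lambda^2}{\log B},\qquad\rho\asymp\frac{\lambda^\gamma}{\log B},\qquad\lambda\rho\le c_0\omega^2,\qquad\rho\le\omega.\tag{9}$$

**Data.** Let $\xi$ be uniform on $\{1,\dots,2n\}$. Let $\mathcal T\subset\mathbb R^{2n}$ be the finite set of empirical distributions of $n$ examples. We write $\mathbf 1_\xi$ and $\mathbf 1_\tau$ for coordinate unit vectors, and identify $\mathbb C$ with $\mathbb R^2$.

**Variables.** The two players control
$$x=(\zeta_1,p,q,r)\in\mathbb C\times\mathbb R^{\mathcal T}\times\mathbb R^{\mathcal T}\times\mathbb R^{2n},\qquad y=(\zeta_2,e,u)\in\mathbb C\times\mathbb C^{\mathcal T}\times\mathbb R^{\mathcal T}.$$
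Initially $\zeta_1=1$, $\zeta_2=-i$, and all other variables are zero.

- If $\gamma=1$, impose $\|p\|\le\rho$ and $\|e\|\le5\lambda\rho$, and let $\zeta$ denote $\zeta_1$.
- If $\gamma=3/2$, impose no constraints, and let $\zeta$ denote $\zeta_2$.

**Cutoffs.** Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\theta(\zeta)=\big(1-\psi(8|\zeta|)\big)\Big(\frac\zeta{|\zeta|}\Big)^k,\qquad P(p)=\psi\Big(\frac{\|p\|}\rho\Big)p,\qquad\chi_\tau(r)=\psi\Big(\frac{8n\|r-\nu\tau\|}\nu\Big),$$
with $\theta(0)=0$. Define $P(e)$ by the same formula. These maps have the following properties.

- We have $|\theta|\le1$, with equality for $|\zeta|\ge1/4$, and $\theta(\exp(i\omega)\zeta)=-\theta(\zeta)$. The first two derivatives of $\theta$ are $O(1/\omega)$ and $O(1/\omega^2)$.
- The map $P$ is the identity on the ball of radius $\rho$, and $\|P\|\le2\rho$. Its first two derivatives are $O(1)$ and $O(1/\rho)$.
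- The function $\chi_\tau$ equals $1$ within distance $\nu/(8n)$ of $\nu\tau$ and vanishes beyond distance $\nu/(4n)$. Distinct centers are at least $\nu/n$ apart, so the supports are disjoint. The first two derivatives of $\chi=(\chi_\tau)_{\tau\in\mathcal T}$ are therefore $O(n/\nu)$ and $O(n^2/\nu^2)$.

**Loss.** Write $p\cdot e=\sum_\tau p_\tau e_\tau$, and put
$$\Phi=\lambda\,\mathrm{Re}\big(\overline{\theta(\zeta)}\;P(p)\cdot P(e)\big),\qquad\Psi=-\alpha\,P(p)\cdot\chi(r).$$
The loss is
$$\begin{aligned}
h(x,y;\xi)={}&\omega\,\mathrm{Re}(\bar\zeta_1\zeta_2)+\tfrac{\omega^2}2\big(|\zeta_1|^2-|\zeta_2|^2\big)&&\text{(clock)}\\
&+\Phi+\tfrac\beta2\|p\|^2-\tfrac\lambda2\|e\|^2&&\text{(amplifier)}\\
&+K\lambda\big[(\|p\|-\tfrac\rho2)_+^2-(\|e\|-\tfrac\rho2)_+^2\big]&&\text{(walls)}\\
&+\tfrac\nu2\|r-\mathbf 1_\xi\|^2+\Psi&&\text{(record)}\\
&+\tfrac\beta2\textstyle\sum_\tau(p_\tau-q_\tau)_+^2&&\text{(ratchet)}\\
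&+\lambda\textstyle\sum_{\tau:\,\tau(\xi)=0}q_\tau u_\tau.&&\text{(test)}
\end{aligned}$$

### E.2 Verification of the Assumptions

**Lemma 4.** *Each $h(\cdot;\xi)$ is convex-concave on $\mathcal Z$. Its gradient is $O(\lambda)$-Lipschitz and has norm $O(\lambda)$ at $z_0$. For any distribution $\mu$ on $\{1,\dots,2n\}$, the point with $r=\mu$ and all other variables zero is a saddle point of $\mathbb E_{\xi\sim\mu}h$. It lies within distance $2$ of $z_0$.*

*Proof.* Every term other than $\Phi$ and $\Psi$ is convex-concave, with an $O(\lambda)$-Lipschitz gradient.

The term $\Psi$ involves only the minimizing variables $(p,r)$. Its Hessian has norm $O(\alpha n^2/(\rho\nu^2))=O(B^{-4})$, which is at most $\nu/8\le\beta/2$. So $\Psi$ becomes convex after adding $\frac\nu2\|r-\mathbf 1_\xi\|^2$ and half of $\frac\beta2\|p\|^2$.

For $\Phi$ we bound second directional derivatives. Dots denote the components of a direction.

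*Case $\gamma=1$.* On $\mathcal Z$ the map $P$ is the identity, so $\Phi$ is linear in the maximizing variables. Here $\lambda\rho=c_0\omega^2$. Along $(\dot\zeta,\dot p)$, the second derivative of $\Phi$ has absolute value at most
$$C\Big(\frac{\lambda^2\rho^2}{\omega^2}|\dot\zeta|^2+\frac{\lambda^2\rho}\omega|\dot\zeta|\|\dot p\|\Big)=C\big(c_0^2\omega^2|\dot\zeta|^2+c_0\omega\lambda|\dot\zeta|\|\dot p\|\big)\le\omega^2|\dot\zeta|^2+\frac\beta2\|\dot p\|^2$$
for small $c_0$. This is absorbed by $\frac{\omega^2}2|\zeta_1|^2$ and the remaining half of $\frac\beta2\|p\|^2$.

*Case $\gamma=3/2$.* The only minimizing variable in $\Phi$ is $p$. The Hessian in $p$ vanishes for $\|p\|<\rho$ and is $O(\lambda)$ elsewhere. For $\|p\|\ge\rho$, the wall $K\lambda(\|p\|-\rho/2)_+^2$ has Hessian at least $K\lambda I$, which absorbs it for large $K$.

Now $\sqrt\lambda\rho=c_0\omega^2$. Along a maximizing direction $(\dot\zeta,\dot e)$, the second derivative of $\Phi$ is at most
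$$C\Big(\frac{\lambda\rho^2}{\omega^2}|\dot\zeta|^2+\frac{\lambda\rho}\omega|\dot\zeta|\|\dot e\|\Big)+C\lambda\,\mathbb I\{\|e\|\ge\rho\}\|\dot e\|^2.$$
The wall in $e$ absorbs the last term. The rest equals $C(c_0^2\omega^2|\dot\zeta|^2+c_0\omega\sqrt\lambda|\dot\zeta|\|\dot e\|)$, which is at most $\omega^2|\dot\zeta|^2+\lambda\|\dot e\|^2$. It is absorbed by $-\frac{\omega^2}2|\zeta_2|^2-\frac\lambda2\|e\|^2$.

In both cases the full Hessian of $\Phi$ has norm $O(\lambda(1+\rho/\omega)^2)=O(\lambda)$. The gradient of $h$ at $z_0$ is $O(\omega+\nu)=O(\lambda)$.

Finally, $\|\mu\|\ge(2n)^{-1/2}>2\nu$, so $\chi$ vanishes near $\mu$. The gradient of $\mathbb E_\mu h$ therefore vanishes at the stated point. Its distance from $z_0$ is at most $\sqrt3$. ∎

### E.3 The Trajectory

Fix a dataset $S$ with empirical distribution $\tau$, and let $H$ be the empirical operator of $h$. We write, for example, $p(w_t)$ for the $p$-component of $w_t$ and $H_p$ for the $p$-component of $H$.

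**Lemma 5 (Record).** *At the queries $w_0$ and $v_1$ we have $\chi(r)=\mathbf 1_\tau$. At all other queries $\chi(r)=0$. The coordinates $p_{\tau'},e_{\tau'},q_{\tau'},u_{\tau'}$ with $\tau'\ne\tau$ remain zero throughout the run.*

*Proof.* As long as the derivative of $\chi$ vanishes at the queries, $H_r=\nu(r-\tau)$. Then $r=s\tau$, where the scalar $s$ follows the same algorithm on $\frac\nu2(s-1)^2$, starting from $0$.

In this scalar run, $s(v_0)=0$, $s(w_0)=\nu$ and $s(v_1)\in\{\nu,\nu-\nu^2\}$. All later queries have $s\ge3\nu/2$:

- For EG, $1-s(z_t)=(1-\nu+\nu^2)^t$ and $1-s(w_t)=(1-\nu)(1-s(z_t))$.
- For OG, the numbers $j_t=1-s(w_t)$ satisfy $j_{-1}=1$, $j_0=1-\nu$ and $j_t=(1-2\nu)j_{t-1}+\nu j_{t-2}$. Hence $j_1=1-2\nu+2\nu^2$, and $0\le j_t\le(1-\nu)^2$ for $t\ge2$.

If $|s-\nu|\le\nu^2$, then $s\tau$ is within $\nu^2<\nu/(8n)$ of $\nu\tau$. If $s=0$, it is at least $\nu/n$ from every center. If $s\ge3\nu/2$, it is at least $\nu/(2n)$ from $\nu\tau$. In that case it is also at least $\nu/n$ from any other center $\nu\tau'$, because $\tau$ exceeds $\tau'$ by at least $1/n$ in some coordinate.

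So $\chi$ is locally constant, with the stated value, at every query of the scalar run. By induction, the actual run follows the scalar run.

If the four coordinates indexed by $\tau'$ vanish and $\chi_{\tau'}(r)=0$, then the corresponding components of $H$ vanish. Projection onto a centered ball preserves zero coordinates. This proves the last claim. ∎

From now on, $p\in\mathbb R$, $e\in\mathbb C$ and $q\in\mathbb R$ denote the coordinates indexed by $\tau$. Every example of $S$ has $\tau(\xi)>0$, so the empirical test term does not involve $q$. Thus
$$H_q=-\beta(p-q)_+\le0.\tag{10}$$
Since $q$ is unconstrained, $q(z_t)$ is nondecreasing and $q(w_t)\ge q(z_t)\ge0$ for all $t$.

Call a point *tame* if $|p|\le\rho/4$ and $|e|\le5\lambda\rho$. Tame points are feasible. At a tame point the walls vanish and $P$ is the identity, so
$$H_p=\lambda\,\mathrm{Re}(\bar\theta e)+\beta p+\beta(p-q)_+-\alpha\chi_\tau(r),\qquad H_e=\lambda e-\lambda\theta p.\tag{11}$$
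For a point $z$, abbreviate $\theta(\zeta(z))$ to $\theta(z)$, and put $\theta_t=\theta(z_t)$.

**Lemma 6 (Clock).** *Let $t<T_0$, and suppose that $v_0,w_0,\dots,v_t,w_t$ are tame. Then $|\theta_t|=1$ and*
$$|\theta(v_t)-\theta_t|\le\lambda,\qquad|\theta(w_t)+\theta_t|\le\lambda,\qquad|\theta_{t+1}+\theta_t|\le\lambda.$$

*Proof.* At a tame point, $|\nabla_\zeta\Phi|=O(\lambda^2\rho^2/\omega)\le\omega^3$, by (9) and the choice of $c_0$. In the coordinates $m_\pm=(\zeta_1\pm i\zeta_2)/2$, this gives
$$\big|H_{m_\pm}-(\omega^2\mp i\omega)m_\pm\big|\le\omega^3.\tag{12}$$
Initially $m_+=1$ and $m_-=0$. Put $M_+=2$ and $M_-=\omega$. Fix either sign and drop the subscript.

We claim that for each $j\le t$, both $|m(v_j)|$ and $|m(w_j)|$ are at most $M$, and
$$|m(z_{j+1})-\exp(\pm i\omega)m(z_j)|\le6\omega^2M.\tag{13}$$
Suppose this holds before step $j$. By (9), $|m(z_j)|$ differs from $|m(z_0)|$ by at most $M/10$. Hence $|m(z_j)|\le0.6M$ and $|m(v_j)|\le M$. By (12), $|m(w_j)-m(z_j)|\le3\omega M$, so $|m(w_j)|\le M$. Applying (12) at $w_j$ gives
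$$|m(z_{j+1})-(1\pm i\omega)m(z_j)|\le3\omega^2M+\omega^2M+\omega^3\le5\omega^2M.$$
This implies (13) and proves the claim.

We have $\zeta_1=m_++m_-$ and $\zeta_2=-i(m_+-m_-)$, with $|m_+(z_t)|\ge0.8$ and $|m_-(z_t)|\le\omega$. Therefore
$$|\zeta(z_t)|\ge\tfrac34,\qquad\zeta(z_{t+1})=\exp(i\omega)\zeta(z_t)+O(\omega^2).$$

Each clock update has size $O(\omega)$, so the clock components of $v_j$ and $w_j$ differ by $O(\omega)$. In these components $w_j-z_{j+1}=H(w_j)-H(v_j)$, which is $O(\omega^2)$ by (12). Thus
$$\zeta(w_t)=\zeta(z_{t+1})+O(\omega^2),\qquad\zeta(v_t)=\zeta(z_t)+O(\omega^2).$$

The map $\theta$ is $O(1/\omega)$-Lipschitz and changes sign under rotation by $\omega$. So the three quantities in the statement are $O(\omega)=O(\lambda/\sqrt{\log B})$. This is at most $\lambda$ when $\lambda_0$ is small. ∎

**Lemma 7 (Amplifier and ratchet).** *For all $t\ge T_0$, we have $q(w_t)\ge q(z_t)\ge\rho/800$.*

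*Proof.* Write $p_t=p(z_t)$ and $e_t=e(z_t)$, and put
$$\tilde e_t=e_t-\tfrac\lambda2\theta_tp_t,\qquad V_t=p_t^2+|e_t|^2.$$
Consider the condition
$$p_t>0,\qquad|\tilde e_t|\le10\lambda p_t,\qquad|e(v_t)|\le20\lambda p_t,\qquad|p(v_t)-p_t|\le\lambda p_t.\tag{14}$$
In Steps 1–3 we compute the updates without projection. All the resulting points are tame, so the projection does not change them. We also use $0\le(p-q)_+\le|p|$, which holds because $q\ge0$.

*Step 1: initialization.* At $z_0$ and $w_0$ we have $p=e=0$. Lemma 5, equation (11) and $|\theta|\le1$ give the following values in turn.

| Point | $p$ | Bound on $\lvert e\rvert$ |
|---|---|---|
| $z_1$ | $\alpha$ | $0$ |
| $w_1$ | $(2+O(\lambda^2))\alpha$ | $\lambda\alpha$ |
| $z_2$ | $(1+O(\lambda^2))\alpha$ | $(2+O(\lambda))\lambda\alpha$ |
| $w_2$ | $(1+O(\lambda^2))\alpha$ | $(4+O(\lambda))\lambda\alpha$ |
| $z_3$ | $(1+O(\lambda^2))\alpha$ | $(3+O(\lambda))\lambda\alpha$ |

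All these points are tame. Condition (14) holds at $t=3$, and $\alpha^2/2\le V_3\le2\alpha^2$.

*Step 2: condition (14) persists.* Let $3\le t<T_0$. Suppose that (14) holds, that all earlier queries are tame, and that $V_t\le(\rho/8)^2$.

Then $v_t$ is tame. By (11), $p(w_t)=(1+O(\lambda^2))p_t$ and $|e(w_t)|\le12\lambda p_t$, so $w_t$ is tame too. Lemma 6 now applies, and (11) gives
$$H_p(v_t)=O(\lambda^2p_t),\qquad H_p(w_t)=O(\lambda^2p_t),$$
$$H_e(v_t)=-\lambda\theta_tp_t+O(\lambda^2p_t),\qquad H_e(w_t)=\lambda\theta_tp_t+O(\lambda^2p_t).\tag{15}$$
In particular, $p_{t+1}=(1+O(\lambda^2))p_t$ and $e(w_t)=e_t+\lambda\theta_tp_t+O(\lambda^2p_t)$. Substituting the latter into (11),
$$e_{t+1}=(1-\lambda)e_t+\lambda\theta(w_t)p_t-\lambda^2\theta_tp_t+O(\lambda^3p_t).$$
It follows that
$$\tilde e_{t+1}=(1-\lambda)\tilde e_t+\lambda p_t\Big[(\theta(w_t)+\theta_t)-\frac{\theta_{t+1}+\theta_t}2\Big]-\frac32\lambda^2\theta_tp_t+O(\lambda^3p_t).$$
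By Lemma 6,
$$|\tilde e_{t+1}|\le\big(10\lambda(1-\lambda)+3\lambda^2+O(\lambda^3)\big)p_t\le10\lambda p_{t+1}.$$
The query $v_{t+1}$ is $z_{t+1}$ or $w_t$, and the other parts of (14) hold for both choices. Thus (14) holds at $t+1$, and $z_{t+1}$ is tame.

*Step 3: exponential growth.* Keep the hypotheses of Step 2, and restrict all vectors to the coordinates $(p,e)$. Expanding the update gives
$$V_{t+1}-V_t=\|H(w_t)-H(v_t)\|^2-\|H(v_t)\|^2-2\langle H(w_t),w_t\rangle.$$
By (15), the first two terms together equal $(3\lambda^2+O(\lambda^3))p_t^2$. In the inner product, the terms containing $\theta$ cancel. What remains is $\beta p^2+\beta p(p-q)_++\lambda|e|^2$, evaluated at $w_t$. This lies between $0$ and $(\lambda^2/2+O(\lambda^3))p_t^2$. Since $V_t=(1+O(\lambda^2))p_t^2$, we conclude that
$$(1+\lambda^2)V_t\le V_{t+1}\le(1+4\lambda^2)V_t.\tag{16}$$

Let $t^*$ be the first $t\ge3$ with $V_t>(\rho/8)^2$. If there were no such $t\le T_0$, then (16) would give
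$$V_{T_0}\ge\tfrac12\alpha^2\exp\big(\lambda^2(T_0-3)/2\big)\ge\tfrac14\rho^2B^5,$$
a contradiction. So $t^*\le T_0$, and (16) holds for $3\le t<t^*$.

*Step 4: the ratchet.* Let $J=\lceil\lambda^{-2}\rceil$, so that $(1+4\lambda^2)^J\le64$. Since $128\alpha^2<(\rho/8)^2$, we have $t^*-J\ge3$. For $t^*-J\le t<t^*$, inequality (16) gives $V_t\ge(\rho/64)^2$, and hence $p(w_t)\ge\rho/100$.

Suppose that $q(z_{t^*})<\rho/400$. At each of these $J$ steps,
$$q(w_t)\le q(z_t)+\beta|p(v_t)|\le\rho/200.$$
By (10), each step then raises $q(z_t)$ by at least $\beta\rho/200$. The total increase is at least $J\beta\rho/200\ge\rho/800$.

So $q(z_{t^*})\ge\rho/800$ in either case. Monotonicity of $q$ finishes the proof. ∎

### E.4 Proof of Theorems 3 and 6

Let $T\ge2T_0$. By Lemma 7 and the nonnegativity of $q$, the output on $S$ has $q_\tau\ge\rho/1600$. The last iterate satisfies the same bound.

*Instability.* A neighbor $S'\ne S$ has a different empirical distribution. By Lemma 5, its output has $q_\tau=0$. The two outputs are therefore at least $\rho/1600$ apart.

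*Overfitting.* Let $\bar h=\mathbb E_\xi h$, and let $(x^*,y^*)$ be its saddle point from Lemma 4, so that $y^*=0$. Let $y^\circ$ have $u=\mathbf 1_\tau$ and all other components zero. It is feasible and lies within distance $2$ of $y_0$.

At least half of the $2n$ values of $\xi$ satisfy $\tau(\xi)=0$. So every feasible $(x,y)$ with $q_\tau\ge0$ satisfies
$$\bar h(x,y^\circ)\ge\bar h(x,y^*)+\tfrac\lambda2q_\tau\ge\bar h(x^*,y^*)+\tfrac\lambda2q_\tau\ge\bar h(x^*,y)+\tfrac\lambda2q_\tau.$$
Hence the population gap and the excess primal risk of the output are both at least $\lambda\rho/3200$, for any comparison radius of at least $2$.

*Compactness.* For small $\lambda_0$, Lemmas 1 and 4 show that all iterates lie within distance $6$ of $z_0$. When $\gamma=1$, intersect $\mathcal X$ and $\mathcal Y$ with the balls of radius $6$ around $x_0$ and $y_0$. Every projected point already lies in the smaller domain, so the runs do not change. The new domain is compact and has diameter less than $20$.

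*Rescaling.* Multiply the domain and the initial point by $D/20$, and define
$$f(z;\xi)=\frac{D^2}{400\eta}\,h\Big(\frac{20z}D;\xi\Big),\qquad\lambda=c_1\kappa,$$
where $c_1\le\lambda_0$ is a small absolute constant. By Lemma 4, $g$ is $O(c_1L)$-Lipschitz and $\|g(z_0;\xi)\|=O(c_1LD)$. So Assumptions 1–3 hold.

The run on $f$ with learning rate $\eta$ is the run on $h$ with learning rate $1$, multiplied by $D/20$. The outputs on $S$ and $S'$ are thus at least $cD\rho$ apart. The population gap is at least $cD^2\lambda\rho/\eta=cc_1LD^2\rho$. Finally, $\log B\asymp\Lambda$, so $\rho\asymp\kappa^\gamma/\Lambda$ and $T_0\asymp\Lambda/\kappa^2$. ∎

## F Proof of Population Risk

*Proof of Theorems 4 and 7.* As before, $\gamma=1$ in the constrained case and $\gamma=3/2$ in the unconstrained case. The upper bounds for a given $\eta$ follow from Theorem 1 combined with Theorem 2 or Theorem 5.

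For the lower bounds, it suffices to obtain each summand on some instance. The first two instances below start at the origin. They may be placed on $\mathbb R^2$ or on $[-D/4,D/4]^2$.

*Optimization term.* Let $f=\frac s2(x-D/4)^2$ with $s=\frac14\min\{L,1/(\eta T)\}$. While the queries satisfy $|x|\le D/8$, each update has size at most $3D/(32T)$. By induction, all queries satisfy $|x|\le3D/32$. The gap of the output is therefore at least
$$\frac s2\Big(\frac D8\Big)^2=cLD^2\min\Big\{1,\frac1{\kappa T}\Big\}.$$

*Statistical term.* Let $f=L(x-\xi)y$ with $\xi\in\{\pm D/4\}$. Then $\Delta(x,y)\ge\frac{LD}4|x-\mathbb E\xi|$. Consider the two laws with means $\pm D/(16\sqrt n)$. Their $n$-fold products have Kullback–Leibler divergence at most $3/16$, and so total variation distance less than $1/2$. By Le Cam's two-point argument, every estimator of the mean has expected error at least $cD/\sqrt n$ under one of them.

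*Consensus term.* If $T\ge C\Lambda/\kappa^2$, Theorem 3 or Theorem 6 gives the summand $\kappa^\gamma/\Lambda$. Otherwise $\min\{1,1/(\kappa T)\}\ge c\kappa/\Lambda\ge c\kappa^\gamma/\Lambda$, so the optimization term already covers it.

*Tuning.* For the upper bound, choose
$$\kappa=\tfrac14\min\big\{T^{-1/(1+\gamma)},\ \sqrt n/T\big\}.$$
Every term is then $O(T^{-\gamma/(1+\gamma)}+n^{-1/2})$.

For the lower bound, if $\kappa\le1/T$, the optimization term is a constant. Otherwise $\Lambda\le\log(2nT)$, and
$$\frac1{\kappa T}+\frac{\kappa^\gamma}\Lambda\ \ge\ \Big(\frac1{\kappa T}\Big)^{\frac\gamma{1+\gamma}}\Big(\frac{\kappa^\gamma}\Lambda\Big)^{\frac1{1+\gamma}}\ \ge\ T^{-\frac\gamma{1+\gamma}}\big(\log(2nT)\big)^{-\frac1{1+\gamma}}.$$
Taking $\gamma=1$ and $\gamma=3/2$ gives the exponents $1/2$ and $3/5$. ∎
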